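\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qed\par\vskip 4mm}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}\ }{\qed\par\vskip 4mm}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On Optimal and Uncoordinated Dynamics\\ in \textsc{Max} Swap Games on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how fast selfish edge-swaps stabilize an $n$-vertex tree in the \textsc{Max} Swap Game of Alon et al.~[SPAA'10], where both endpoints of an edge may swap it. Kawald and Lenzner~[SPAA'13] proved that every sequence of improving moves has length $\Oh(n^3)$. They reduced this to $\Theta(n\log n)$ by always selecting an agent of maximum cost and letting her play a best response.

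We show that the optimal convergence time on trees is linear, and that best responses are not needed to achieve it. We give a move policy which enforces convergence in fewer than $3.5n$ steps, whichever improving moves the selected agents choose. The max cost policy can need $\Omega(n^2)$ steps in this setting. For agents who play best responses we achieve $n-3$ steps, while every policy needs $n-4$ steps on a path.

Furthermore, we show that near-linear convergence on trees requires no coordination. If the moving agent is drawn uniformly from the agents who can improve, then the expected number of steps is $\Oh(n\log^2 n)$ for arbitrary improving moves and $\Oh(n\sqrt{\log n})$ for best responses. The latter beats the worst case of the max cost policy. It cannot be improved to a linear bound: on some trees, $\Omega(n(\log n/\log\log n)^{1/3})$ best responses are needed in expectation, however ties are broken.
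\end{abstract}

\noindent{\bf Keywords}: Network Creation Games, Swap Games, Convergence Time, Move Policies, Random Dynamics

\section{Introduction}
Network Creation Games, which go back to Fabrikant et al.~\cite{Fab03}, describe networks whose links are chosen by the nodes themselves. In the version of Alon et al.~\cite{ADHL13} there are no edge prices, and a node can only redirect one of its links. Stable trees in this game have diameter at most three. Selfish rewiring is therefore an attractive way of turning an arbitrary spanning tree into an efficient one, provided that few rewirings are needed.

Kawald and Lenzner~\cite{KL13} gave two guarantees for agents who minimize their maximum distance. The first needs no assumptions and is cubic. The second is within a logarithmic factor of linear, but it needs both a coordinator who selects the next agent and agents who always play optimally. We remove the logarithmic factor, and we show that both assumptions can be dropped at little or no expense.

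\subsection{Models and Definitions}
In the \emph{\textsc{Max} Swap Game} (\textsc{Max}-SG), the $n\ge 4$ agents are the vertices of an undirected network $T$. The \emph{cost} of agent $v$ is $c_T(v)=\max_x d_T(v,x)$, which is infinite if $T$ is disconnected. In a \emph{swap}, agent $v$ replaces any incident edge $vu$ by a new edge $vw$, and we call $w$ the \emph{target}. A swap is an \emph{improving move} if it strictly lowers her cost. An improving move is a \emph{best response} if no swap lowers her cost further. Agents who have an improving move are \emph{unhappy}, and a network without unhappy agents is \emph{stable}. Our initial network is always a tree, and hence so are all later networks.

In each step, a \emph{move policy} selects an unhappy agent. The policy has no influence on which move she performs. The \emph{max cost policy} selects an unhappy agent of largest cost. The \emph{random policy} selects an unhappy agent uniformly at random. An agent's choice of move may depend on the entire past, but not on future random selections.

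\subsection{Related Work}
The closest work is that of Kawald and Lenzner~\cite{KL13}. They prove that the \textsc{Max}-SG on trees converges within $\Oh(n^3)$ improving moves (their Theorem~2.1), and that the max cost policy with best responses takes $\Theta(n\log n)$ steps in the worst case (their Theorem~2.11). On networks with cycles they exhibit best response cycles. They also simulate the random policy for related games on random initial networks and observe roughly linear convergence times.

For agents who minimize their sum of distances, Lenzner~\cite{L11} had obtained $\Oh(n^3)$ steps on trees, and $\Oh(n)$ best responses under the max cost policy. Cubic bounds on trees were later shown for local versions of swap games by Cord-Landwehr and Lenzner~\cite{CL15} and by Yoshimura and Yamauchi~\cite{YY19}. The latter also repair a step in the potential argument of~\cite{KL13}. Chauhan et al.~\cite{CLMM17} analyze round-robin and random activation in a different model, where edges can only be added. We are not aware of an earlier $o(n\log n)$ bound for the \textsc{Max}-SG on trees under any policy.

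From~\cite{KL13} we adopt the ideas of splitting the tree at the swapped edge and of grouping moves by the current diameter. Our lower bound in Section~\ref{sec_lower} uses the backward tracing of opinions known from the voter model~\cite{HL75}.

\subsection{Our Contribution}
The following table lists bounds on the number of steps for the worst initial tree and the worst choices by the agents.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
move policy & arbitrary improving moves & best responses\\ \hline
arbitrary & $\Oh(n^3)$ \cite{KL13} & $\Oh(n^3)$ \cite{KL13}\\
max cost & $\Omega(n^2)$ (Rem.~\ref{rem_maxcost}) & $\Theta(n\log n)$ \cite{KL13}\\ \hline
optimal & $<3.5n$ (Thm.~\ref{thm_hub}) & $\le n-3$ (Thm.~\ref{thm_br})\\
 & $\ge n-4$ (Thm.~\ref{thm_br}) & $\ge n-4$ (Thm.~\ref{thm_br})\\ \hline
random & $\Oh(n\log^2 n)$ (Thm.~\ref{thm_rand}) & $\Oh(n\sqrt{\log n})$ (Thm.~\ref{thm_randbr})\\
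(in expectation) & $\Omega(n\log n)$ (Thm.~\ref{thm_rand}) & $\Omega\big(n(\frac{\log n}{\log\log n})^{1/3}\big)$ (Thm.~\ref{thm_lower})
\end{tabular}
\end{center}

\noindent Thus we determine the optimal convergence time up to a constant factor for arbitrary improving moves, and up to one step for best responses. In addition, best responses stabilize every tree within $\Oh(\log n)$ rounds, for any order in which the agents take turns (Theorem~\ref{thm_rounds}).

Our bounds for the random policy do not match, and we leave the exact powers of $\log n$ open. We do not lower the cubic bound for an adversarial policy, and we make no claims about the asymmetric game, in which edges have owners.

\section{Single Moves on Trees}
We view a tree $T$ of diameter $D$ as a metric space in which edges are unit segments. The following facts are classical~\cite{J69}. All paths of length $D$ have the same midpoint $o=o(T)$. Every longest path starting at a vertex $x$ contains $o$, and
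\begin{equation}\label{eq_cost}
c_T(x)=D/2+d(x,o).
\end{equation}
The \emph{centers} of $T$ are the vertices within distance $1/2$ of $o$. There is one center if $D$ is even, and there are two if $D$ is odd.

For an agent $v\neq o$, let $p(v)$ be her neighbor in the direction of $o$. Deleting the edge $vp(v)$ leaves a tree $A_v$ containing $v$ and a tree $B_v$ containing $p(v)$. We write
$$o_v=o(B_v),\qquad h_v=c_{A_v}(v),\qquad j_v=d(v,o),\qquad g_v=\frac{D-\diam(B_v)}{2}.$$
Both $j_v$ and $g_v$ are multiples of $1/2$. Agent $v$ is \emph{critical} if $g_v>0$. In that case every path of length $D$ meets $A_v$ and contains $o$, so it contains $v$.

\begin{lemma}\label{lem_unhappy}
An agent located at $o$ is happy. The improving moves of an agent $v\ne o$ are exactly the swaps of $vp(v)$ to targets $w\in B_v$ with $d(w,o_v)<d(p(v),o_v)$. The point $o$ lies on the path from $v$ to $o_v$, and $d(o,o_v)=g_v$. In particular, $v$ is unhappy if and only if $j_v+g_v\ge 2$.
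\end{lemma}
\begin{proof}
A swap can be improving only if the deleted edge separates the agent from all her farthest vertices. This is impossible for an agent at $o$, and for $v\neq o$ it forces the edge $vp(v)$. Every $x\in A_v$ satisfies $d(x,v)+j_v=d(x,o)\le D/2$. Hence
\begin{equation}\label{eq_height}
h_v\le D/2-j_v<D/2+j_v=c_T(v)=1+c_{B_v}(p(v)).
\end{equation}
After a swap to $w\in B_v$, the cost of $v$ is
\begin{equation}\label{eq_new}
\max\{h_v,\,1+c_{B_v}(w)\},\qquad\text{where}\quad c_{B_v}(w)=D/2-g_v+d(w,o_v).
\end{equation}
This characterizes the improving moves. Putting $w=p(v)$ and comparing with (\ref{eq_height}) gives $d(v,o_v)=j_v+g_v$. A longest path from $v$ contains $o$. It also contains $o_v$, since its part in $B_v$ is a longest path from $p(v)$ in $B_v$. This proves the claim on the position of $o$. Finally, $v$ is unhappy if and only if $d(p(v),o_v)=j_v+g_v-1$ is at least $1$.
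\end{proof}

\begin{lemma}\label{lem_move}
Let $v$ perform an improving move with target $w$, and let the new tree $T'$ have diameter $D'$.
\begin{itemize}
\item[(a)] If $v$ is not critical, then the diameter, the midpoint and the centers are unchanged. All vertices of $A_v$ get closer to $o$, and all others keep their distance to $o$. The move is a best response if and only if $w$ is a center.
\item[(b)] If $v$ is critical, then $D'\le D-1$.
\item[(c)] If $v$ is critical and plays a best response, then $D-D'\ge\min\{j_v,g_v\}$ and $d_T(o,w)\le 2g_v$. Moreover, in $T'$ every center is within distance $g_v+1$ of $w$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Here $o_v=o$, so $w$ is closer to $o$ than $p(v)$ is. This gives the claim on distances. All vertices remain within distance $D/2$ of $o$, and $B_v$ contains a path of length $D$ with midpoint $o$. The last claim follows from (\ref{eq_new}), since $h_v<D/2$.

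(b) We drop the index $v$ from $A,B,h,j,g$. We have
$$D'=\max\{\diam(A),\ \diam(B),\ h+1+c_B(w)\}.$$
The first term is at most $2h\le D-2j$. The second equals $D-2g$. The third is less than $h+c_T(v)\le D$.

(c) A center of $B$ has cost at most $D/2-g+1/2$ in $B$. By (\ref{eq_new}), a best response therefore satisfies
$$c_B(w)\le\max\{h-1,\ D/2-g+1/2\}.$$
With (\ref{eq_height}) we get $D-D'\ge\min\{2j,\,2g,\,j+g-3/2\}\ge 2m-3/2$, where $m=\min\{j,g\}$. This is at least $m$ if $m\ge 3/2$. If $m\le 1$, we use (b) instead. The same inequality gives $d(w,o_v)\le\max\{g-j-1,\,1/2\}\le g$, and so $d_T(o,w)\le 2g$. Finally, (\ref{eq_cost}) and $D'\ge D-2g$ yield
$$d_{T'}(w,o(T'))=\max\{h+1,\,c_B(w)\}-D'/2\le\max\{g+1-j,\ d(w,o_v)\}\le g+1/2.$$
\end{proof}

By Lemma~\ref{lem_unhappy}, every happy agent is a center or a neighbor of a center. Thus stable trees have diameter at most $3$. Conversely, if $D\le 3$, then all unhappy agents are critical, so at most one further move can occur. We also note that every unhappy agent $v$ can improve by a \emph{slide}, whose target is the neighbor of $p(v)$ in the direction of $o_v$.

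A \emph{branch} at a vertex $z$ is a component of $T-z$. Its \emph{depth} is the largest distance from $z$ to one of its vertices. We will locate centers as follows.

\begin{observation}\label{obs_center}
Let $ab$ be an edge, and let $d_a$ and $d_b$ be the heights of the two components of $T-ab$, rooted at $a$ and $b$. If $d_a=d_b$, then $a$ and $b$ are the centers. If $d_a=d_b+1$, then $a$ is the only center. In particular, a vertex is a center if the depths of its two deepest branches differ by at most one.
\end{observation}
Indeed, in both cases there is a longest path of length $d_a+d_b+1$ through $ab$.

\section{Dynamics with Coordination}

\subsection{Best Responses}
We start with the simpler case. It turns out that the logarithmic factor of the max cost policy disappears if ties between agents are resolved with the help of one fixed edge.

\begin{theorem}\label{thm_br}
There is a move policy, which remembers one edge of the initial tree, under which the \textsc{Max}-SG on trees converges within $n-3$ best responses, however the agents break ties. Starting from a path, every sequence of swaps that reaches a stable tree has length at least $n-4$.
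\end{theorem}
\begin{proof}
A star is stable, so let $D\ge3$. Fix an edge $ab$ which lies on a path of length $D$ and contains $o$, possibly as an endpoint. In the notation of Observation~\ref{obs_center} we have
$$d_a,d_b\ge1\qquad\text{and}\qquad|d_a-d_b|\le 1.$$
While $\max\{d_a,d_b\}\ge2$, we select a leaf $v$ farthest from $\{a,b\}$. She is unhappy, since $j_v\ge2$. The displayed conditions also hold in $B_v=T-v$, so all centers of $B_v$ lie in $\{a,b\}$. As $h_v=0$, every best response has target $a$ or $b$, and the conditions are preserved.

No agent is selected twice in this way. Also $a$, $b$ and their initial neighbors, which are at least four agents, are not selected. After at most $n-4$ steps the diameter is $3$, and at most one more move follows.

For the lower bound, a swap lowers the degree of only one vertex, so it creates at most one leaf. A path has two leaves, and a tree of diameter at most $3$ has at least $n-2$.
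\end{proof}

\subsection{Arbitrary Improving Moves}
If agents may choose any improving move, then selecting agents of maximum cost is no longer a good idea.

\begin{remark}\label{rem_maxcost}
If all agents slide, then the max cost policy needs $\Omega(n^2)$ steps on a path, however it breaks ties. Indeed, while $D\ge4$ it selects only leaves, and the slide of a leaf changes the sum of all pairwise distances by less than $n$. This sum must fall from $\Theta(n^3)$ to $\Oh(n^2)$.
\end{remark}

\begin{theorem}\label{thm_hub}
There is a move policy, which depends only on the current tree and is computable in polynomial time, with the following property. On an initial tree of diameter $D_0$, the \textsc{Max}-SG converges in fewer than $2n+\frac32D_0<3.5n$ steps, whichever improving moves the selected agents perform.
\end{theorem}

The idea is to select agents so close to the center that they have at most two improving moves. We must also keep the center from drifting, since this would undo earlier progress. We achieve this by maintaining several almost deepest branches at one vertex.

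Let $z$ be a center and let $r=c_T(z)=\lceil D/2\rceil$. We root the tree at $z$. For $v\ne z$, the tree $A_v$ is then the subtree below $v$. The \emph{level} of a vertex is its distance to $z$. A vertex is \emph{deep} if it lies on a path of length $r$ starting at $z$. If $D$ is even, then at least two branches at $z$ have depth $r$. If $D$ is odd, then only the branch of the other center does.

\begin{definition}[Hub]
Let $D\ge4$. A center $z$ is a \emph{hub} if one of the following holds.
\begin{itemize}
\item[(H1)] $D$ is even, and at least four branches at $z$ have depth at least $r-1$.
\item[(H2)] $D$ is odd, and at least three branches at $z$ have depth at least $r-1$. Moreover, for every deep vertex $x$ of level $2$, the tree $B_x$ has at least three branches at $z$ of depth at least $r-2$.
\end{itemize}
\end{definition}

\noindent We measure progress by
$$\Phi_z(T)=\diam(T)+\sum_{x}\min\{d_T(x,z),3\}.$$
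If $D\le3$, our policy selects any unhappy agent. For $D\geq 4$ it proceeds as follows.
\begin{itemize}
\item If there is a hub, take a hub $z$ with minimum $\Phi_z(T)$. If $D$ is odd and there are at least two deep vertices of level $2$, select a deep vertex of level $3$. Otherwise select a deep vertex of level $2$.
\item If there is no hub, select an unhappy critical agent if one exists. Otherwise select a deep vertex of level $2$. We show below that the center is unique in this last case.
\end{itemize}

\begin{lemma}\label{lem_nohub}
As long as $D\ge 4$ and no hub has appeared, the policy selects unhappy agents. During this time there is at most one move at each odd diameter, and there are at most two moves at each even diameter.
\end{lemma}
\begin{proof}
Let $D$ be odd and suppose that no critical agent is unhappy. Each of the two centers has a branch of depth $r-1$. If one of them had only one such branch, then the top vertex $x$ of this branch would be critical with $j_x=3/2$, and hence unhappy. So both centers have two such branches. Seen from either center, there are then three branches of depth at least $r-1$ and two deep vertices of level $2$. This implies (H2). Thus, without a hub, a critical agent is selected and the diameter drops.

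Let $D$ be even and suppose that no critical agent is unhappy. The selected agent $v$ has $j_v=2$. So she is unhappy, and therefore not critical. Her only improving move has target $z$. It creates a new branch of depth $r-1$ and leaves at least two branches of depth $r$. The new branch contains no deep vertex. After two such moves at the same diameter, (H1) holds.
\end{proof}

\begin{lemma}\label{lem_hub}
Suppose that the policy uses the hub $z$ and selects $v$. Then $v$ is unhappy, and each of her improving moves lowers $\Phi_z$. Afterwards $z$ is still a hub, or the diameter is at most $3$.
\end{lemma}
\begin{proof}
We find $o_v$ by Observation~\ref{obs_center} and the possible targets by Lemma~\ref{lem_unhappy}.

\smallskip\noindent\textbf{Case 1: $D$ is even.} Since $j_v=2$, agent $v$ is unhappy. At least three branches of depth at least $r-1$ do not contain $v$. One of them has depth $r$; let $z'$ be its top vertex. If $B_v$ has two branches of depth $r$, then $o_v=z$ and the target is $z$. Otherwise $o_v$ is the midpoint of $zz'$, and the target is $z$ or $z'$.

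If the target is $z$, then no level increases and the level of $v$ drops to $1$, so $\Phi_z$ decreases. The tree $A_v$ becomes a fourth branch of depth at least $r-1$, and $z$ remains a center of cost $r$. If the new diameter is even, we have (H1). Otherwise three branches have depth exactly $r-1$. They contain no deep vertex, which gives the conditions of (H2).

If the target is $z'$, then all levels are unchanged and the diameter drops to $2r-1$, so again $\Phi_z$ decreases. Now $z'$ has at least two deep children. Hence three branches have depth at least $r-1$, even after the subtree of one deep child is deleted. This gives the conditions of (H2).

\smallskip\noindent\textbf{Case 2: $D$ is odd and $v$ is the only deep vertex of level $2$.} In $B_v$ all branches at $z$ have depth at most $r-1$, and at least two have depth exactly $r-1$. Thus $o_v=z$. So $v$ is unhappy, her target is $z$, and $\Phi_z$ decreases. Afterwards $z$ is the only center and has cost $r-1$. The three branches provided by (H2), together with $A_v$, show that (H1) holds.

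\smallskip\noindent\textbf{Case 3: $D$ is odd and there are at least two deep vertices of level $2$.} Here $r\ge3$, and $v$ has level $3$. She is unhappy since $j_v=5/2$. She is not critical, because a path of length $D$ runs through another deep vertex of level $2$. So her target is $z$ or the other center $z'$. In both cases $\Phi_z$ decreases, and $z$ keeps its three branches of depth at least $r-1$.

It remains to check the second part of (H2). Two of these three branches have depth $r-1$ and contain no deep vertex. The tree $A_v$ has height $r-3$. If the target is $z$, then $A_v$ forms a further branch of depth $r-2$. If the target is $z'$, then $v$ is no longer deep, and $A_v$ reaches level $r-1$ within the branch of $z'$. In both cases a third branch of depth at least $r-2$ survives the deletion of $A_x$, for every deep $x$ of level $2$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm_hub}}
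Let $D_1$ be the diameter at the first moment when there is a hub or the diameter is at most $3$. By Lemma~\ref{lem_nohub}, at most $\frac32(D_0-D_1)+2$ moves happen before this moment. By Lemma~\ref{lem_hub}, from then on a hub exists until the diameter is at most $3$.

Each move in this second period lowers $\Phi_z$ for the hub in use, and a change of hub cannot raise this value. The value starts at no more than $D_1+3(n-1)$ and is always at least $2+(n-1)$. So the period has at most $D_1+2n-4$ moves. Adding one possible last move, the total is at most $2n+\frac32D_0-1$.
\end{proofof}

\section{Dynamics without Coordination}
We analyze the random policy in continuous time. Every agent has an independent Poisson clock of rate $1$. When her clock rings, she moves if she is unhappy. The resulting sequence of moves has the same distribution as under the random policy. Moves occur at a rate equal to the number of unhappy agents. In particular, the expected number of moves up to a stopping time $\theta$ is at most $n\,\E[\theta]$. A vertex is \emph{silent} at time $t$ if its clock has not rung in $[0,t]$.

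\subsection{The Random Policy with Arbitrary Improving Moves}

\begin{theorem}\label{thm_rand}
Under the random policy, the \textsc{Max}-SG on trees converges in $\Oh(n\log^2n)$ expected steps, whichever improving moves the agents choose. If the initial tree is a path and all agents slide, then the expected number of steps is $\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Consider the moment when the diameter takes a value $D\ge4$, and a vertex $x$ with $d(x,o)=D/2$. The path from $x$ to $o$ contains $k=\lfloor D/2\rfloor-1$ agents $v$ with $j_v\ge2$, and all of them are unhappy. By Lemma~\ref{lem_move}, while the diameter is $D$, the midpoint is fixed and no distance to it grows. Moreover, $x$ can stay at distance $D/2$ only if none of these $k$ clocks rings.

Some vertex must stay at distance $D/2$. So the diameter remains $D$ for longer than time $t$ with probability at most $\min\{1,ne^{-kt}\}$. The expected time spent at diameter $D$ is thus at most $(1+\ln n)/k$. Summing over $D$, we reach diameter at most $3$ in expected time $\Oh(\log^2n)$. This proves the upper bound.

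For the lower bound, let $S_t=\sum_{x\ne y}1/d(x,y)$ at time $t$. A slide changes the distance $\delta=d(x,y)$ by at most one, and only if the moving agent is one of the $\delta+1$ vertices on the path from $x$ to $y$. For $\delta\ge2$, the value $1/\delta$ therefore grows at expected rate at most $\frac{\delta+1}{\delta(\delta-1)}\le\frac3\delta$. For $\delta=1$ it cannot grow. Hence $\E[S_t]\le e^{3t}S_0$.

On a path $S_0=\Oh(n\log n)$, so $\E[S_t]=o(n^2)$ uniformly for $t\le\frac16\ln n$. Any two happy agents are within distance $3$. Thus the expected number of happy agents is $o(n)$ throughout this time interval.
\end{proof}

\subsection{The Random Policy with Best Responses}

\begin{theorem}\label{thm_randbr}
Under the random policy with best responses, the \textsc{Max}-SG on trees converges in $\Oh(n\sqrt{\log n})$ expected steps, however the agents break ties.
\end{theorem}

We will show that the diameter shrinks by a constant factor within time $\Oh((\log n)/D)$. The obstacle is that a critical agent $v$ may choose a target at distance about $2g_v$ from the midpoint, while the diameter drops by only about $\min\{j_v,g_v\}$. The next lemma shows that these two quantities are comparable on average.

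\begin{lemma}\label{lem_average}
Let $U$ be the set of unhappy critical agents of a tree, and let $m_v=\min\{j_v,g_v\}$. Then $\sum_{v\in U}g_v\le12\sum_{v\in U}m_v$.
\end{lemma}
\begin{proof}
The agents with $g_v\le4j_v$ contribute at most $4\sum_{v\in U}m_v$. Now let $v\in U$ satisfy $g_v>4j_v$, so that $g_v>2$. Let $X_v$ be the set of vertices $x$ on the path from $o$ to $o_v$ with $g_v/4\le j_x\le3g_v/4$. Then $|X_v|\ge\lfloor g_v/2\rfloor\ge g_v/4$.

We claim that every $x\in X_v$ satisfies $\diam(B_x)\le D-2j_v$. Two vertices of $A_v$ have distance at most $2h_v\le D-2j_v$. Two vertices of $B_v$ have distance at most $D-2g_v$. It remains to consider $a\in A_v$ and $b\in B_v\setminus A_x$. The path from $b$ to $o_v$ passes through $x$, so $d(b,x)\le(D/2-g_v)-(g_v-j_x)$. Since $d(a,x)\le D/2+j_x$, we obtain
$$d(a,b)\le D-2(g_v-j_x)\le D-g_v/2\le D-2j_v.$$
This proves the claim, which says that $g_x\ge j_v$. Moreover, $j_x-j_v$ is a positive integer, so $j_x+g_x\ge2j_v+1\ge2$. Hence $x\in U$ and $m_x\ge j_v$.

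Fix a path of length $D$. It contains all of $U$. If $x\in X_v$, then $v$ and $x$ lie on opposite halves of this path, and $j_v\le m_x$. So a given $x$ belongs to at most $m_x+1/2\le2m_x$ of the sets $X_v$. The agents with $g_v>4j_v$ thus contribute at most $4\sum_v|X_v|\le8\sum_{x\in U}m_x$.
\end{proof}

\begin{lemma}\label{lem_shrink}
Let the agents play best responses, starting from a tree of diameter $D\ge16$. At time $t=24(\ln n)/D$, the diameter $D_t$ satisfies $\E[D_t]\le(1-\frac1{122})D$.
\end{lemma}
\begin{proof}
We maintain a growing vertex set $K$, which initially consists of the centers. Just before a critical agent $v$ moves to a target $w$, we add the vertices on the path from $o$ to $w$. Just after the move, we add the paths from $w$ to the new centers. Thus $K$ contains the current centers. By Lemma~\ref{lem_move}(a), it contains the target of every move.

The set $K$ always induces a subtree. Indeed, if the moving agent $v$ is not in $K$, then $A_v$ is disjoint from $K$. If she is in $K$, then her new edge reconnects $K\cap A_v$ and $K\cap B_v$.

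By Lemma~\ref{lem_move}(c), a move of $v\in U$ adds at most $3g_v+1\le5g_v$ vertices to $K$ and lowers the diameter by at least $m_v$. Every agent in $U$ moves at rate $1$. By Lemma~\ref{lem_average}, in every state the expected growth rate of $|K|$ is at most $60$ times the expected rate of decrease of the diameter. At time $t$ we therefore have
$$\E|K|\le2+60\,(D-\E[D_t]).$$

For $x\notin K$, let $q(x)$ be the neighbor of $x$ in the direction of $K$. While $x$ stays outside $K$, this neighbor changes only if $x$ herself moves. When her clock rings, she either moves to a target in $K$, or she is happy and hence adjacent to a center. So $q(x)\in K$ unless $x$ is silent, and a silent $x$ still has her initial neighbor $q(x)$.

Let $H$ be the largest number of consecutive vertices which are silent at time $t$, taken over all paths of the initial tree from a vertex to its nearest center. By the previous paragraph, every vertex is within distance $H+1$ of $K$ at time $t$. Thus $D_t\le|K|+2H+1$. A union bound over the first vertex of such a run gives $\Pr[H\ge D/8]\le ne^{-tD/8}=n^{-2}$, and so $\E[H]\le D/8+1/2$. Altogether,
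$$\E[D_t]\le60\,(D-\E[D_t])+D/4+4\le60\,(D-\E[D_t])+D/2,$$
which is the claim.
\end{proof}

\begin{proofof}{Theorem~\ref{thm_randbr}}
Let $d\ge16$. Starting when the diameter is first at most $2d$, divide time into blocks of length $24(\ln n)/d$. The diameter never grows. So by Lemma~\ref{lem_shrink}, every block that starts with diameter above $d$ lowers it by at least $d/122$ in conditional expectation. The total decrease is at most $2d$, so the expected number of such blocks is at most $244$.

Let $\Delta=\max\{16,\sqrt{\ln n}\}$. Summing over $d=\Delta,2\Delta,4\Delta,\dots$ shows that the diameter is at most $\Delta$ after expected time $\Oh((\log n)/\Delta)$. This accounts for $\Oh(n\sqrt{\log n})$ expected moves.

After a best response, a non-critical agent is adjacent to a center. By Lemmas~\ref{lem_unhappy} and~\ref{lem_move}(a), she makes no second non-critical move at the same diameter. So there are at most $n+1$ moves at each diameter, and at most $(n+1)\Delta$ moves remain.
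\end{proofof}

\subsection{A Superlinear Lower Bound for the Random Policy}\label{sec_lower}

\begin{theorem}\label{thm_lower}
For every sufficiently large $n$ there is an $n$-vertex tree on which the random policy with best responses needs $\Omega\big(n(\log n/\log\log n)^{1/3}\big)$ expected steps, however the agents break ties.
\end{theorem}

In our construction the center moves back and forth between two adjacent vertices, and many leaves keep following it. Let $L$ be a large integer and set
$$\tau=\frac1{2\sqrt L},\qquad\varepsilon=\frac1{64L},\qquad\kappa=\Big\lceil\frac{4\ln L}\tau\Big\rceil,\qquad s_i=2i\tau,\qquad k_i=\Big\lceil\frac{20\ln L}\varepsilon\Big\rceil+1+L-i.$$
For $1\le i\le L$, a \emph{leg of type $i$} is a path on $k_i$ vertices which is attached to the rest of the tree by one end, its \emph{head}. The initial tree consists of the following parts.
\begin{itemize}
\item There are two adjacent \emph{poles}. For every $i$, each pole carries $N_i=\lceil e^{(k_i-1)s_i}\rceil$ legs of type $i$, called \emph{pole legs}.
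\item There are vertices $z_1,\dots,z_L$, where $z_i$ carries $M_i=\lceil e^{k_i(s_i-\tau)}\rceil$ legs of type $i$.
\item All remaining vertices are leaves, called \emph{tokens}.
\end{itemize}
Each $z_i$ and each token is attached to an independent, uniformly random pole. Since $k_i\ge2L+2$, we have $M_i\le N_i$ and $N_1\le\dots\le N_L$. So the number of vertices other than tokens is at most $2+L+3Lk_1N_L=\exp(\Oh(L^{3/2}\log L))$. We can thus choose $L=\Theta((\log n/\log\log n)^{2/3})$ such that there are at least $n/2$ tokens.

\emph{Stage $i$} is the time interval $[\max\{0,s_{i-1}-\varepsilon\},\,s_i-\varepsilon]$. It contains the intervals
$$P_i=[s_{i-1}+\varepsilon,\ s_i-\tau-\varepsilon]\qquad\text{and}\qquad R_i=[s_i-\tau+\varepsilon,\ s_i-\varepsilon].$$
All other times belong to \emph{gaps}. The gaps between $P_{i-1}$ and $P_i$ have total length $4\varepsilon$. The length of $P_i$ lies between $\tau/2$ and $\tau$, so a given clock rings in $P_i$ with probability between $\tau/4$ and $\tau$.

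Let $\mathcal E$ be the event that the following statements hold for all $i$. It depends only on the clocks of the leg vertices.
\begin{itemize}
\item[(E1)] Some leg of $z_i$ is completely silent at time $s_i-\tau-\varepsilon$, and none is at time $s_i-\tau+\varepsilon$.
\item[(E2)] At time $s_i+\varepsilon$, no leg of type at most $i$ has $k_i-1$ consecutive silent vertices.
\item[(E3)] If $i\le\kappa$, then two of the legs of type $i$ that start at each pole are completely silent at time $s_i-\varepsilon$.
\item[(E4)] If $i>\kappa$, then for each $\ell$ with $i-\kappa\le\ell<i$ there are two pole legs of type $i$ with the following property. The head rings in $P_\ell$, but not between the end of $P_\ell$ and time $s_i-\varepsilon$, and all other vertices are silent at time $s_i-\varepsilon$.
\end{itemize}

\begin{lemma}\label{lem_event}
$\Pr[\mathcal E]=1-o(1)$ as $L\to\infty$.
\end{lemma}
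\begin{proof}
We have $e^{(k_i-1)\varepsilon}\ge L^{20}$. The expected numbers of silent legs at the two times in (E1) are at least $L^{20}$ and at most $2L^{-20}$, respectively. The expected number of silent runs in (E2) is at most
$$3LN_ik_1e^{-(k_i-1)(s_i+\varepsilon)}\le6k_1L^{-19}.$$
In (E3) and (E4), the expected number of suitable legs is at least
$$N_i\,e^{-(k_i-1)(s_i-\varepsilon)}\cdot\frac\tau4\,e^{-2(\kappa+1)\tau}\ge L^{20}\cdot\frac\tau4\,L^{-8}e^{-4\tau}\ge L^{11}.$$
We apply Markov's inequality to the counts with small mean. The counts with large mean are binomial, so Chebyshev's inequality applies to them. Since $k_1=\Oh(L\log L)$, a union bound over the $\Oh(L^2)$ conditions finishes the proof.
\end{proof}

In the rest of this subsection, a \emph{branch} is a component of the tree without the two poles, and its depth is measured from its pole. We call the tree \emph{regular} if the poles are adjacent and, for some $d\ge1$, all branches have depth at most $d+1$ and each pole has two branches of depth at least $d$.

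In a regular tree each pole is a center of its own side of the edge between the poles, so both poles are happy. For any other agent $v$, the tree $B_v$ retains a branch of depth at least $d$ at each pole. By Observation~\ref{obs_center}, all centers of $B_v$ are poles. Since $h_v\le d$, formula (\ref{eq_new}) shows that the target of every best response is a center of $B_v$. Also, every agent who is not adjacent to a pole is unhappy.

Consequently, as long as all moves have been made in regular trees, every branch consists of a top vertex and some of its initial descendants, and these descendants are all silent. A branch has \emph{type $i$} if its top is $z_i$ or belongs to a leg of type $i$. Such a branch has depth at most $k_i$, except that the branch of $z_i$ has depth $k_i+1$ while one of its legs is completely silent.

We call stage $i$ \emph{anchored} if the tree is regular at all earlier times and, at the start of the stage, each pole carries two complete legs of type $i$ in which no clock rings during the stage.

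\begin{lemma}\label{lem_stage}
Suppose that $\mathcal E$ holds and stage $i$ is anchored. Then the tree is regular throughout the stage. During $P_i$, agent $z_i$ stays at one pole $\pi_i$, and every other neighbor of a pole that is not itself a pole and rings in $P_i$ is attached to $\pi_i$ at the end of $P_i$. During $R_i$, no neighbor of a pole moves.
\end{lemma}
\begin{proof}
We use induction over the moves of the stage. Branches of type at most $i-2$ have depth at most $k_{i-2}-1=k_i+1$ by (E2). Branches of type $i-1$ have depth at most $k_{i-1}=k_i+1$ by (E1). All other branches have depth at most $k_i+1$ by construction. Hence the tree stays regular with $d=k_i$.

From time $s_{i-1}+\varepsilon$ on, (E2) shows that all branches except that of $z_i$ have depth at most $k_i$. By (E1), the branch of $z_i$ has depth $k_i+1$ during $P_i$, and depth at most $k_i$ during $R_i$. Let $v$ be the top of a branch. During $R_i$, both poles are centers of $B_v$, so $v$ is happy. The same holds during $P_i$ for $v=z_i$. For $v\ne z_i$, the only center of $B_v$ during $P_i$ is $\pi_i$.
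\end{proof}

\begin{proofof}{Theorem~\ref{thm_lower}}
Fix a token $y$ and an index $i\le L$. We trace the positions of $y$ and $z_i$ backwards in time. Let $y_i=y$. For $\ell=i-1,\dots,1$, let $y_\ell=z_\ell$ if $y_{\ell+1}$ rings in $P_\ell$, and let $y_\ell=y_{\ell+1}$ otherwise. In the first case we say that the sequence \emph{jumps} at $\ell$. Define $x_i=z_i,x_{i-1},\dots,x_1$ in the same way. Let $\mathcal F$ be the event that
\begin{itemize}
\item[(F1)] the two sequences never jump at the same index,
\item[(F2)] for every $\ell\le i$, neither $x_\ell$ nor $y_\ell$ rings in a gap between $P_{\ell-1}$ and $P_\ell$ (before $P_1$, if $\ell=1$),
\item[(F3)] each sequence jumps at least once among any $\kappa$ consecutive indices in $\{1,\dots,i-1\}$, and
\item[(F4)] $x_1$ and $y_1$ are initially attached to different poles.
\end{itemize}
We expose the clocks backwards in time. The agents $x_\ell$ and $y_\ell$ are distinct until both sequences jump together, so (F1) fails with probability at most $L\tau^2=1/4$. Condition (F2) fails with probability at most $8L\varepsilon=1/8$. Condition (F3) fails with probability at most $2Le^{-\kappa\tau/2}\le2/L$. Given clocks that satisfy (F1), condition (F4) has probability $1/2$. Hence $\Pr[\mathcal F]\ge1/4$ for large $L$.

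Assume $\mathcal E$ and $\mathcal F$, and let $a\ne b$ be the initial poles of $x_1$ and $y_1$. We show by induction on $\ell\le i$ that stage $\ell$ is anchored, and that $x_\ell$ is attached to $a$ and $y_\ell$ to $b$ at the start of $P_\ell$.

The tree is regular before stage $\ell$ by Lemma~\ref{lem_stage}. If $\ell\le\kappa$, the stage is anchored by (E3). Otherwise (F3) gives indices $m,m'\in\{\ell-\kappa,\dots,\ell-1\}$ with $x_m=z_m$ and $y_{m'}=z_{m'}$. By the induction hypothesis, $\pi_m=a$ and $\pi_{m'}=b$. By Lemma~\ref{lem_stage}, the legs of type $\ell$ that (E4) provides for $m$ and $m'$ are attached to $a$ and $b$, respectively. They anchor stage $\ell$.

For $\ell=1$, the claim on the positions follows from (F2). Let $\ell>1$. If $x_\ell$ rings in $P_{\ell-1}$, then $x_{\ell-1}=z_{\ell-1}$, so $x_\ell$ ends this interval at $\pi_{\ell-1}=a$. Otherwise $x_\ell=x_{\ell-1}$ stays at $a$. By (F2) and Lemma~\ref{lem_stage}, she does not move between $P_{\ell-1}$ and $P_\ell$. The same argument applies to $y_\ell$, which completes the induction.

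Thus $y$ is not attached to $\pi_i$ at the start of $P_i$, and she moves if her clock rings in $P_i$. The event $\mathcal F$ depends only on the initial attachments and on the clocks of $y,z_1,\dots,z_L$ before $P_i$. So $\mathcal E$, $\mathcal F$ and the event that $y$ rings in $P_i$ are independent. By Lemma~\ref{lem_event}, all three occur with probability at least $\tau/32$.

The number of pairs $(y,i)$ for which all three occur is a lower bound on the number of moves, and it does not depend on how ties are broken. Its expectation is at least $\frac n2\cdot L\cdot\frac\tau{32}=\Omega(n\sqrt L)$. Some fixed choice of the initial attachments achieves at least this expectation.
\end{proofof}

\subsection{Taking Turns in an Arbitrary Order}
Finally, the $\Oh(n\log n)$ bound of~\cite{KL13} can be matched with neither randomness nor any comparison of costs. Suppose that agents are activated one at a time, and that an activated agent plays a best response if she is unhappy. A \emph{round} is a segment of the activation sequence in which every agent occurs.

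\begin{theorem}\label{thm_rounds}
With best responses, the \textsc{Max}-SG on trees converges within $\Oh(\log n)$ rounds, for every activation order and however ties are broken. If each agent is activated once per round, this gives $\Oh(n\log n)$ steps.
\end{theorem}
\begin{proof}
Consider a round in which the diameter falls from $D$ to $D-\delta$. Let $C$ consist of all vertices that are a center at some point of the round, and of all targets of critical agents in the round. By Lemma~\ref{lem_move}, we have $|C|\le2(\delta+1)+\delta$, and every move of the round has its target in $C$. Hence the number of edges inside $C$ never decreases during the round.

Right after her activation, an agent $x\notin C$ has a neighbor in $C$. She can lose this property only when an agent of $C$ swaps away an edge to $x$. Such a move increases the number of edges inside $C$, so there are at most $|C|-1$ such moves. At the end of the round, all but at most $|C|-1$ vertices are therefore in $C$ or adjacent to $C$.

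In a tree, a vertex is equal or adjacent to at most three vertices of any path. Applying this to a longest path gives $D-\delta+1\le4|C|-1\le12\delta+7$, that is, $\delta\ge(D-6)/13$. So the diameter is at most $12$ after $\Oh(\log n)$ rounds.

If $D\ge4$, then also $\delta\ge1$, since otherwise every vertex at distance $D/2$ from $o$ would get closer to $o$ during the round. Once $D\le3$, one further round suffices.
\end{proof}

\end{document}
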